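# A SHORT PROOF OF THE $L^1$ RATE FOR APPROXIMATING CURVES WITHOUT INFLECTION FROM NOISELESS GRIDDED DATA

Claude

*Autonomous unpublished manuscript*

A curve drawn across a square grid of edge width $n^{-1}$ can be estimated by fitting lines locally to the colors of the vertices on its two sides. For noiseless data, and curves $y=g(x)$ with $|g''|$ bounded away from zero and infinity, Hall and Raimondo (1998) obtained the $L^1$ rate $n^{-4/3}(\log n)^{4/3}$ from the metric theory of continued fractions. We give a short proof whose only arithmetic input is Dirichlet's approximation theorem. It covers the same estimator and the same curves, keeps the bias term unchanged, and with a suitable bandwidth gives the rate $n^{-4/3}(\log n)^{2/3}$. Their nonasymptotic inequality, for bandwidth $h$, follows whenever $|g'(1)-g'(0)|(\log nh)^2$ is bounded away from zero. We show that without this proviso their inequality is false. Our bound supplies the missing term and needs no such proviso.

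*AMS subject classifications.* Primary 62G20; secondary 11J04, 52C05.

*Key words and phrases.* Boundary estimation, convexity, Dirichlet's theorem, local linear smoothing, square grid.

## 1. Introduction.

**1.1. *Recovering a curve from vertex colors.*** Suppose that all we know of a curve $y=g(x)$ is which vertices of a square grid lie above it and which lie below. To estimate $g(t)$, we may take the line that best separates the two kinds of vertex in a narrow strip around $x=t$, and read off its height at $t$. The accuracy of this method depends on the arithmetic of the slope. If the edge width is $n^{-1}$, a line whose slope is $p/q$ in lowest terms can move vertically through a gap of $(nq)^{-1}$ without meeting a vertex. Fractions with small denominators therefore create places where estimation is poor, and one would like to know how much those places add to the average error.

Korostelev and Tsybakov (1993) give a general account of boundary estimation, with emphasis on random designs. For regular grids, pointwise rates were found by Hall and Raimondo (1997), and the $L^1$ bound is the main result, Theorem 2.3, of Hall and Raimondo (1998). Their argument uses convergents of $g'(t)$ to trap the fitted line among four vertices. It then averages over $t$ by means of the growth of the denominators and the distribution of the partial quotients. We know of no other proof. In digital geometry, Lachaud and de Vieilleville (2006) reach an average error of order $n^{-4/3}$ for a different approximation, the convex hull of the digitized set, conditionally on an experimentally supported claim about its edges.

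**1.2. *Summary of results.*** We work throughout with noiseless data and twice-differentiable $g$, with $|g''|$ bounded away from zero and infinity. These are the assumptions of Hall and Raimondo's theorem. Theorem 2.1 bounds the $L^1$ error with explicit constants. It applies up to the ends of the interval, and to every line of best fit, whether or not the colors can be separated exactly. It implies their convergence rate and, for a slightly smaller bandwidth, halves the exponent of the logarithm.

One correction to the original statement is unavoidable. Its discretization term is too small for curves that are nearly straight, as Theorem 2.2 shows. Remarks 2.1 and 2.3 give the range in which the original inequality holds. The correction does not affect the uniform convergence rate that Hall and Raimondo deduce.

**1.3. *The method and its antecedents.*** For a convex curve, every line can be replaced by a chord or tangent that lies between that line and the curve. If the line is a best fit, the replacement cannot sweep over a vertex, since that would improve the fit. The region between the two lines is therefore free of vertices. By Dirichlet's theorem its thickness is $O\{(nq)^{-1}\}$, where $p/q$ is a fraction close to the slope of the chord. Summing over $q$ gives a harmonic series, and hence a single logarithm.

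The arithmetic step is classical. It is the usual passage from Dirichlet's theorem to Kronecker's [Hardy and Wright (1979), Chapter 23], and an elementary case of the flatness theorem of Khintchine (1948). Attaching rational directions to regions free of lattice points, and then summing over the directions, is also a known technique; see Bárány and Larman (1998), Bárány (2007) and Balog and Bárány (2026). What we add is the comparison with a chord, which makes this technique applicable to lines of best fit without enlarging the bias term.

## 2. Error bounds for lines of best fit.

We first define the estimator and state the upper bound. We then compare it with the original inequality, and give a lower bound that accounts for the difference.

Put $\mathscr I=[0,1]$. Let $\mathscr G$ be the class of twice-differentiable functions $g$ on $\mathscr I$ with $0<\inf|g''|\le\sup|g''|<\infty$. For a bandwidth $0<h<\frac12$ and $t\in\mathscr I$, write $W_t=[t-h,t+h]\cap\mathscr I$ and

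$$
r=nh,\qquad m=\inf_{\mathscr I}|g''|,\qquad \Delta=|g'(1)-g'(0)|,\qquad B(h,t)=\sup_{W_t}|g''|.
$$

The vertices are the points $(i/n,j/n)$, for integers $i,j$ with $0\le i\le n$. Those above the graph of $g$ are black and those below it are white. A vertex on the graph may have either color, or none. Let $\mathscr S_t$ be the set of vertices with abscissa in $W_t$.

We identify lines with affine functions. A line *misclassifies* the black vertices strictly below it and the white vertices strictly above it. Give the vertices of $\mathscr S_t$ arbitrary positive weights. A *line of best fit* is any line $L$ minimizing the total weight of the misclassified vertices of $\mathscr S_t$, and the estimator is $\bar g(t)=L(t)$. In particular, any line that reproduces the colors in $\mathscr S_t$ is a line of best fit. This definition includes that of Hall and Raimondo (1998). If $L$ is not chosen measurably in $t$, integrals of the error are to be read as upper integrals.

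**THEOREM 2.1.** *For all $g\in\mathscr G$, $0<h<\frac12$ and $r=nh\ge4$,*

$$
\int_{\mathscr I}|\bar g(t)-g(t)|\,dt<\frac{288\,h\,(2+\Delta\log r)}{m\,r^2}+\frac{h^2}{2}\int_{\mathscr I}B(h,t)\,dt. \tag{2.1}
$$

**REMARK 2.1.** *The original inequality.* Theorem 2.3 of Hall and Raimondo (1998) asserts that there are positive absolute constants $A$ and $A_1$ such that

$$
\int_{\mathscr I}|\bar g(t)-g(t)|\,dt<\frac{A\,h\,\Delta\,\{\log (A_1r)\}^2}{m\,(A_1r)^2}+\frac{h^2}{2}\int_{\mathscr I}B(h,t)\,dt \tag{2.2}
$$

for $g\in\mathscr G$, $0<h<\frac12$ and $r$ exceeding an absolute constant. If $r\ge4$ and $\Delta(\log r)^2\ge c>0$, then

$$
2+\Delta\log r\le(1+2/c)\,\Delta(\log r)^2.
$$

Hence (2.1) gives (2.2) with $A_1=1$ and $A=288(1+2/c)$. Since $\Delta\ge m>0$, every $g\in\mathscr G$ satisfies the condition with $c=1$ once $r$ is large.

**REMARK 2.2.** *Choice of bandwidth.* Consider curves for which $m$ is bounded away from zero and $\sup|g''|$ is bounded. As $\Delta\le\sup|g''|$, the right-hand side of (2.1) is $O\{(n^2h)^{-1}\log n+h^2\}$, uniformly over such curves. Taking $h$ proportional to $(n^{-1}\log n)^{2/3}$ gives Hall and Raimondo's rate, $O\{(n^{-1}\log n)^{4/3}\}$. Taking $h$ proportional to $(n^{-2}\log n)^{1/3}$ gives, with the same uniformity,

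$$
\int_{\mathscr I}|\bar g(t)-g(t)|\,dt=O\{n^{-4/3}(\log n)^{2/3}\}.
$$

The next result shows that the part of (2.1) of order $h/(mr^2)$ cannot be omitted. It plays no role in the proof of Theorem 2.1.

**THEOREM 2.2.** *Let $\varepsilon>0$ and $0<h<\frac12$, and suppose that $h\le(16\varepsilon r)^{-1}\le1$. Let $\hat g(t)$ be any estimator determined by $t$ and the colors in $\mathscr S_t$. Then for at least one of the curves $g_k(x)=\frac12\varepsilon x^2+k/(4n)$, $k=0,1,2,3$, the estimator computed from that curve satisfies*

$$
\int_{\mathscr I}|\hat g(t)-g_k(t)|\,dt\ge\frac{h}{256\,\varepsilon\,r^2}. \tag{2.3}
$$

**REMARK 2.3.** *Nearly straight curves.* These parabolas have $\Delta=m=B(h,t)=\varepsilon$. Take $h=n^{-2/3}$ and $\varepsilon=c(\log r)^{-2}$, so that Theorem 2.2 applies for large $n$. The right-hand side of (2.3) is then $(256c)^{-1}r^{-4}(\log r)^2$, while that of (2.2) is $\{AA_1^{-2}+o(1)\}r^{-4}(\log r)^2$. Whatever the constants, (2.2) fails when $c$ is small. Thus the condition in Remark 2.1 is needed, and the order $1/c$ of the constant there is best possible as $c\to0$. In the original proof, a bound for the distribution of the partial quotients of a uniform variable on $[0,1]$ is applied to a uniform variable on $[g'(0),g'(1)]$, an interval that may be very short.

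**REMARK 2.4.** *The original intermediate results.* We neither use nor reprove Theorems 2.1 and 2.2 of Hall and Raimondo (1998), which concern convergents. The first of these, a pointwise bound, also needs amendment. For fixed $n$ and $h$, the lines $y=ux+1/(4n)$ and $y=ux+1/(2n)$ give identical colors when $u>0$ is a small irrational. Yet the discretization term in that bound is a constant multiple of $h/\lfloor1/u\rfloor$, which tends to zero with $u$.

## 3. Proofs.

**PROOF OF THEOREM 2.1.** Derivatives have the intermediate value property, so $g''$ has constant sign. Reflecting in the $x$ axis and exchanging colors if necessary, we assume that $g$ is convex. Extend $g$ to a continuously differentiable function on the real line, with $g''=m$ outside $\mathscr I$. The windows $W_t$ and the estimator are unchanged.

Fix $t\in\mathscr I$, and put $B=B(h,t)$ and $\beta=\frac12Bh^2$. On $[t-h,t+h]$ the function $g'$ has Lipschitz constant $B$, so for $x,y$ in that interval,

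$$
g(y)-g(x)-g'(x)(y-x)\le\tfrac12B(y-x)^2. \tag{3.1}
$$

**LEMMA 3.1.** *For every line $L$ there is a line $M$ such that $M(x)$ lies weakly between $L(x)$ and $g(x)$ for all $x\in W_t$, and*

$$
|M(t)-g(t)|\le\beta-\tfrac12h\,|\sigma-g'(s)|\quad\text{for some } s\in\{t-h,\,t,\,t+h\}, \tag{3.2}
$$

*where $\sigma$ is the slope of $M$.*

**PROOF.** If $L<g$ throughout $W_t$, raise $L$ until it touches $g$ there; this only moves it toward $g$. So we may assume that $\{x\in W_t:L(x)\ge g(x)\}$ is nonempty. By convexity it is an interval $[a,b]$. Let $M$ be the line meeting $g$ at $a$ and $b$, or the tangent at $a$ if $a=b$.

On $[a,b]$ we have $g\le M\le L$, and outside $(a,b)$ we have $M\le g$. If $W_t$ extends to the left of $a$, then $L(a)=g(a)=M(a)$, and $L$ has slope at least $\sigma$. (When $a<b$ this is because $L(b)\ge M(b)$; when $a=b$, because $L<g$ just to the left of $a$.) Hence $L\le M\le g$ to the left of $a$. The same reasoning applies to the right of $b$, and so $M$ lies between $L$ and $g$.

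Suppose that $M(t)\ge g(t)$. Since $M(t\pm h)\le g(t\pm h)$, (3.1) gives $M(t)\pm h\sigma\le g(t)\pm hg'(t)+\beta$. Therefore

$$
M(t)-g(t)\le\beta-h\,|\sigma-g'(t)|,
$$

and (3.2) holds with $s=t$.

Suppose instead that $M(t)<g(t)$. Choose $\xi\in[a,b]$ with $g'(\xi)=\sigma$, and let $s$ be whichever of $t\pm h$ is nearer to $\xi$, so that $|t-\xi|=h-|s-\xi|$. Since $M(\xi)\ge g(\xi)$, the line $M$ lies on or above the tangent at $\xi$. By (3.1),

$$
g(t)-M(t)\le\tfrac12B(t-\xi)^2\le\tfrac12Bh\,(h-|s-\xi|)\le\beta-\tfrac12h\,|g'(s)-\sigma|.\qquad\square
$$

We use Dirichlet's theorem in the following form: *for real $\sigma$ and $R\ge1$, there are coprime integers $p,q$ with $1\le q\le R$ and $|q\sigma-p|<1/R$.* This is the pigeonhole result in Schmidt [(1980), Chapter I, Theorem 1A], with $Q=\lfloor R\rfloor+1$ and common factors canceled.

**LEMMA 3.2.** *Suppose that no vertex of $\mathscr S_t$ lies strictly between the lines $L$ and $M$, and let $\sigma$ be the slope of $M$. Then there are integers $p,q$ such that*

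$$
1\le q\le\frac r4,\qquad|q\sigma-p|<\frac4r,\qquad|L(t)-M(t)|<\frac4{nq}. \tag{3.3}
$$

**PROOF.** Take $p,q$ from Dirichlet's theorem with $R=r/4$. We must bound $d=|L(t)-M(t)|$, and may assume $d>0$. As $h<\frac12$, the window $W_t$ contains $[t,t+h]$ or $[t-h,t]$; by symmetry, assume the former. Let $D=\pm(L-M)$, with the sign that makes $D(t)=d$. Either $D\ge d/2$ on the first quarter of $[t,t+h]$, or $D$ has slope less than $-2d/h$ and so $D\le-d/2$ on the last quarter.

That quarter has length $h/4\ge q/n$, so it contains $q$ consecutive abscissae $(i+k)/n$, $0\le k<q$. At these abscissae, the band of height $d/2$ on one fixed side of $M$ has no vertex in its interior. Hence, modulo 1, the numbers

$$
nM\{(i+k)/n\}=nM(i/n)+kp/q+k(\sigma-p/q),\qquad0\le k<q,
$$

all avoid one open interval of length $nd/2$. The numbers $nM(i/n)+kp/q$ are equally spaced modulo 1, with gaps $1/q$. The displacements $k(\sigma-p/q)$ are all in the same direction, and are smaller in size than $4/r\le1/q$. So, modulo 1, every open interval of length $2/q$ contains one of the displaced numbers. It follows that $nd/2<2/q$. $\square$

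To prove the theorem, let $L$ be the line of best fit at $t$, and take $M$ and $s$ from Lemma 3.1. Since $M$ lies between $L$ and $g$, every vertex of $\mathscr S_t$ misclassified by $M$ is also misclassified by $L$. A vertex of $\mathscr S_t$ strictly between the two lines would be misclassified by $L$ alone, making $M$ a better fit. There is thus no such vertex, and Lemma 3.2 applies. By (3.2) and (3.3),

$$
|\bar g(t)-g(t)|-\beta<\frac4{nq}-\frac h2\,|\sigma-g'(s)|.
$$

If the left-hand side is positive, then $q|\sigma-g'(s)|<8/r$, and so $|qg'(s)-p|<12/r$. Write $\|y\|$ for the distance from $y$ to the nearest integer, and $I$ for an indicator. We have shown that, for every $t\in\mathscr I$,

$$
|\bar g(t)-g(t)|\le\frac{h^2}2B(h,t)+\sum_{j=-1}^{1}\ \sum_{1\le q\le r/4}\frac4{nq}\,I\Big\{\|qg'(t+jh)\|<\frac{12}r\Big\}. \tag{3.4}
$$

It remains to integrate. As $t$ crosses $\mathscr I$, the quantity $qg'(t+jh)$ increases at rate at least $qm$. Its total increase is at most $q\Delta$, because outside $\mathscr I$ the function $g'$ grows at the minimal rate $m$. Its range is therefore covered by at most $q\Delta+1$ unit intervals, in each of which the set $\{y:\|y\|<12/r\}$ has measure at most $24/r$. So each indicator in (3.4) has integral at most $24(q\Delta+1)/(qmr)$, and the double sum has integral at most

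$$
\frac{288}{mnr}\sum_{1\le q\le r/4}\Big(\frac\Delta q+\frac1{q^2}\Big)<\frac{288\,(\Delta\log r+2)}{mnr}.
$$

Here we used $1+\log(r/4)<\log r$. Since $(nr)^{-1}=hr^{-2}$, this proves (2.1). $\square$

**PROOF OF THEOREM 2.2.** Put $\tau=(16\varepsilon r)^{-1}$ and let $0\le t\le\tau$. The interval $K=g_0(W_t)$ has length at most $2\varepsilon h\max(t,h)\le2\varepsilon h\tau=1/(8n)$. On $W_t$, the functions $g_0$ and $g_1$ take values in $K+[0,\frac1{4n}]$, while $g_2$ and $g_3$ take values in $K+[\frac2{4n},\frac3{4n}]$. These two intervals are disjoint and lie in a common interval of length less than $1/n$. One of them therefore contains no integer multiple of $1/n$.

The corresponding two curves give the same colors in $\mathscr S_t$, and hence the same estimate at $t$, although they differ by $1/(4n)$. So the four absolute errors at $t$ sum to at least $1/(4n)$. Integrating over $[0,\tau]$, we see that one of the four $L^1$ errors is at least $\tau/(16n)=h/(256\varepsilon r^2)$. $\square$
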